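# Locating the Misfit of Conditional Density Models with Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Finite Set Conditional Discrepancy (FSCD) test of a conditional density model returns an optimized test location, which is read as a covariate value where the model is wrong. We ask whether this reading is justified. In general it is not: with Gaussian covariates and the median heuristic, the optimal location overshoots a localized misfit by a factor of about the dimension $d$. We propose to report instead a weighted mean of the covariates, the *barycenter* of the optimized kernel window. We show that 1) if the trace-normalized statistic is maximized over the location and a full bandwidth matrix, the barycenter lies inside the convex hull of the set where the model is wrong, for every covariate density and every misfit, however weak or oscillating; 2) the sample version gives a finite-sample inner confidence set for this hull; and 3) with a scalar bandwidth and an isotropic Gaussian design, the inclusion is guaranteed exactly when $d\le2$. The worst-case excess, measured in window widths, is a zero of a parabolic cylinder function for $d=3,4$ and is of order $\sqrt d$ in general.

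## 1 INTRODUCTION

A rejected model is easier to repair when the test says where it fails. For a conditional model $p(y|x)$ and a true conditional density $r(y|x)$, this has an exact meaning: the model fails on the *misfit set* $S=\{x:p(\cdot|x)\ne r(\cdot|x)\}$. The FSCD test of Jitkrittum, Kanagawa and Schölkopf (2020) averages a Stein residual against a kernel centered at a test location, chooses that location to maximize power, and offers it as an indication of $S$. The kernel is analytic, so almost every location detects the misfit, including locations far from $S$. If the optimized location has any relation to $S$, that relation must come from its optimality.

Optimized locations were introduced for two-sample testing by Jitkrittum et al. (2016), building on Chwialkowski et al. (2015). They were extended to goodness of fit by Jitkrittum et al. (2017) and to treatment effects by Zenati and Gretton (2026). This literature establishes calibration, power, and uniform convergence of the empirical criterion. It does not relate the maximizer to the set where the distributions differ. Other approaches localize by construction, using compactly supported windows (Dümbgen and Spokoiny, 2001), local regression diagnostics (Zhao et al., 2021), or prespecified components of the misfit (Ebrahim et al., 2026).

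The closest geometric results concern Gaussian smoothing of a *nonnegative* signal. Its maxima lie in the convex hull of the support (Chavel and Karp, 1990; Carreira-Perpiñán and Williams, 2003), and within $\sqrt d$ bandwidths of the support (Zickert and Yarman, 2019). These results do not apply to a power criterion. A Stein residual is signed and vector-valued, and the criterion divides it by a standard deviation that depends on the unknown covariate density.

In the present work, we show that each of these features can move the optimized location away from $S$, and that a small change in the procedure restores both geometric conclusions (Section 3). The corrected location lies in the convex hull of $S$ and within $3\sqrt d$ window widths of $S$ itself. We need no smoothness, sign or strength condition on the misfit. Section 4 determines what is lost by tuning a single bandwidth, and Section 5 gives the counterexamples. To our knowledge, these are the first guarantees of this kind for optimized test locations.

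## 2 BACKGROUND

This section recalls the statistic and the criterion of Jitkrittum et al. (2020), for one test location.

### 2.1 FINITE SET CONDITIONAL DISCREPANCY (FSCD)

Let $(x,y)\in\mathbb R^d\times\mathbb R^{d_y}$ have density $r(y|x)r_x(x)$. Let $l$ be a kernel on $\mathbb R^{d_y}$ with separable RKHS $\mathcal F_l$. The Stein feature is
$$\xi=l(y,\cdot)\nabla_y\log p(y|x)+\nabla_yl(y,\cdot)\in\mathcal F_l^{d_y}.$$
If $l$ is Gaussian with bandwidth $\sigma_y$, then $\|\xi\|^2=|\nabla_y\log p(y|x)|^2+d_y/\sigma_y^2$.

A *window* with location $v$ is a function $k(x)=\exp(-\frac12(x-v)^\top A(x-v))$ with $A$ positive definite. We write $\mathcal K_{\rm full}$ for the set of all windows and $\mathcal K_{\rm iso}$ for those with $A=h^{-2}I$. With $G(k):=\mathbb E[k(x)\xi]$, the FSCD at $V=\{v\}$ is $T_p^V=\|G(k)\|^2/d_y$.

### 2.2 THE POWER CRITERION

The window is chosen to maximize $T_p^V/\sigma_V$, where $\sigma_V^2=4d_y^{-2}\,\mathbb V[k(x)\langle\xi,G(k)\rangle]$. With $u_k:=G(k)/\|G(k)\|$, this criterion equals $\tilde\rho/(2\sqrt{1-\tilde\rho^2})$, where
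$$\tilde\rho(k):=\frac{\|G(k)\|}{\big(\mathbb E[k(x)^2\langle\xi,u_k\rangle^2]\big)^{1/2}},\tag{1}$$
and $\tilde\rho(k):=0$ if $G(k)=0$. Maximizing the power criterion therefore amounts to maximizing $\tilde\rho$.

## 3 THE BARYCENTER OF AN OPTIMIZED WINDOW

In this section, we define the corrected location and give our main result. Proofs that are omitted or sketched are in Section A (appendix).

**Problem setting.** Let $g(x):=\mathbb E[\xi|x]$ be the conditional Stein witness. We assume only that
$$\mathbb E\|\xi\|^2<\infty,\qquad g=0\text{ outside }S,\qquad \mathbb P(g(x)\ne0)>0.\tag{2}$$
The second condition is Stein's identity, and the third says that the misfit is visible to the Stein feature. Our guarantees use nothing else about $\xi$. They thus also cover conditional moment restrictions, and the features of Matteucci and Kalinke (2026) for discrete and manifold-valued responses.

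**Proposed location.** We normalize by the total second moment of the feature, and define the *score*
$$\rho(k):=\frac{\|G(k)\|}{\big(\mathbb E[k(x)^2\|\xi\|^2]\big)^{1/2}}.\tag{3}$$
Then $\rho^2$ is $T_p^V$ divided by the trace of the integral operator of its U-statistic kernel. The score is unchanged when $k$ is multiplied by a positive constant. It is not identically zero, by (2) and the injectivity of Gaussian convolution. For $\kappa\ge1$, we call $k\in\mathcal K$ *$\kappa$-optimal in $\mathcal K$* if $\sup_{\mathcal K}\rho\le\kappa\rho(k)$.

Each window defines a probability measure
$$\pi_k(dx)\propto k(x)^2\,\mathbb E[\|\xi\|^2|x]\,r_x(x)\,dx.$$
We report its mean $m_k$, the *barycenter*, in place of $v$. This is one weighted mean-shift step (Fukunaga and Hostetler, 1975) from $v$.

The *width* $w_k$ is the least $w$ such that $\int e^{\theta^\top(x-m_k)}d\pi_k\le e^{w^2|\theta|^2/4}$ for all $\theta$. It is positive, and it is finite because $\pi_k$ has Gaussian tails. It acts as an effective bandwidth. If $A=h^{-2}I$ and $\mathbb E[\|\xi\|^2|x]r_x(x)$ is log-concave, then $w_k\le h$, since $\log\int e^{\theta^\top x}d\pi_k-h^2|\theta|^2/4$ is concave by Prékopa's theorem.

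Finally, the *core* $C_\kappa(\pi_k)$ is the intersection of all half-spaces $\{a\ge0\}$, with $a$ affine and nonconstant, that satisfy
$$\int\exp\big(\theta(\sqrt2\,a-|a|)\big)\,d\pi_k\ge\kappa^{-2}\quad\text{for all }\theta\ge0.\tag{4}$$

**Theorem 1** (The barycenter lies in the convex hull of the misfit). *Assume (2), and let $k$ be $\kappa$-optimal in $\mathcal K_{\rm full}$. Then:*

1. *$C_\kappa(\pi_k)\subseteq\overline{\operatorname{conv}}\,S$.*
2. *If $\kappa=1$, then $m_k$ is an interior point of $\operatorname{conv}S$.*
3. *For any $\kappa$, $\operatorname{dist}(m_k,\operatorname{conv}S)\le w_k\sqrt{2\log\kappa}$.*

*Proof.* For a window $k$ that is $\kappa$-optimal in a class $\mathcal K$, define the finite signed measure
$$\nu(dx):=k(x)\langle g(x),u_k\rangle r_x(x)\,dx/\|G(k)\|.$$
Call $f$ *admissible* if $fk$ is a positive multiple of a member of $\mathcal K$. For such $f$,
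$$\int f\,d\nu\le\frac{\|G(fk)\|}{\|G(k)\|}=\frac{\rho(fk)}{\rho(k)}\,\|f\|_{L^2(\pi_k)}.$$
Hence
$$\nu\text{ is concentrated on }S,\qquad\nu(\mathbb R^d)=1,\qquad\int f\,d\nu\le\kappa\|f\|_{L^2(\pi_k)}\ \text{ for admissible }f.\tag{5}$$

Let $a$ be a nonconstant affine function with $a\ge0$ on $S$. Let $\theta\ge0$ and $Z\sim\mathcal N(0,1)$. The random function
$$f_Z:=\exp\big(\theta a-\theta^2a^2/(2Z^2)\big)$$
is admissible for $\mathcal K_{\rm full}$. The classical subordination identity $\mathbb E_Ze^{-s^2/(2Z^2)}=e^{-|s|}$ gives
$$\mathbb E_Zf_Z=e^{\theta(a-|a|)},\qquad\mathbb E_Zf_Z^2=e^{\sqrt2\theta(\sqrt2a-|a|)}.$$
The first function equals $1$ on $S$. By Fubini's theorem, (5) and Jensen's inequality,
$$1=\mathbb E_Z\int f_Z\,d\nu\le\kappa\,\mathbb E_Z\|f_Z\|_{L^2(\pi_k)}\le\kappa\Big(\int e^{\sqrt2\theta(\sqrt2a-|a|)}d\pi_k\Big)^{1/2}.$$
So every closed half-space containing $S$ satisfies (4), which proves claim 1.

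If $\kappa=1$, (4) is an equality at $\theta=0$. Differentiating there gives
$$a(m_k)\ge\frac1{\sqrt2}\int|a|\,d\pi_k>0,\tag{6}$$
where the last inequality holds because $\pi_k$ has a density. Claim 2 follows from the supporting hyperplane theorem.

For claim 3, suppose the distance is $R>0$. Choose $a\ge0$ on $S$ with $|\nabla a|=1$ and $a(m_k)=-R$. Then (4) gives $\kappa^{-2}\le\exp(-\sqrt2\theta R+w_k^2\theta^2/2)$. Take $\theta=\sqrt2R/w_k^2$. ∎

In words, on any half-space containing $S$ the window is an average of narrower windows. Unless the half-space contains the barycenter, one of them has a higher score.

When $S$ is convex, claim 2 says that the model is wrong *at* the reported point. Inequality (6) also certifies a region around it. It states that the expectile of $a$ under $\pi_k$ at level $(2-\sqrt2)/4\approx0.146$ is nonnegative. Thus $\overline{\operatorname{conv}}\,S$ contains the expectile region of $\pi_k$ at that level (Daouia and Paindaveine, 2019; Cascos and Ochoa, 2021). If only diagonal matrices $A$ are tuned, the same proof places the barycenter of a maximizer in the bounding box of $S$.

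When $S$ is not convex, a point of its hull could still be far from $S$. The next result rules this out.

**Theorem 2** (The barycenter is close to the misfit). *Assume (2), and let $k$ be $\kappa$-optimal in $\mathcal K_{\rm iso}$ or in $\mathcal K_{\rm full}$. Then*
$$\operatorname{dist}(m_k,S)\le w_k\big(\sqrt d+2\sqrt{d+\log\kappa}\big).$$

*Proof (sketch).* Shrink the window while moving it along a Brownian path from $m_k$. The signal it collects is a martingale, whose growth is limited by optimality. Stopped at zero, this martingale is the density of a path law that ends in the closure of $S$. The growth bound limits the entropy of that law, and hence its drift. See Section A.1. ∎

The Cauchy–Schwarz inequality alone gives $\pi_k(S)\ge\rho(k)^2$, which becomes void as the misfit weakens. The bounds of Theorems 1 and 2 do not involve the strength of the misfit.

**The original criterion.** Since $\rho\le\tilde\rho$, a maximizer $k$ of the FSCD power criterion is $\kappa$-optimal with the estimable constant $\kappa=\tilde\rho(k)/\rho(k)$. Both theorems therefore apply to it. If all values of $g$ are multiples of one vector $u$, then $\tilde\rho$ is the score of the scalar feature $\langle\xi,u\rangle$, and the theorems apply to that feature with $\kappa=1$. Section 5 shows that $\kappa$ cannot be removed in general.

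### 3.1 LOCATING THE MISFIT FROM A SAMPLE

Let $\{(x_i,y_i)\}_{i=1}^n$, $n\ge2$, be an i.i.d. sample with features $\xi_i$. Let $\bar\omega(x)>0$ be a known bound on $\int\|\xi\|^2p(y|x)\,dy$. This involves only the model. For Gaussian regression with variance $\sigma^2(x)$ and Gaussian $l$, one can take $\bar\omega(x)=\sigma^{-2}(x)+\sigma_y^{-2}$. With $\omega_i:=\|\xi_i\|^2+\bar\omega(x_i)$, define
$$\hat R(k):=\frac{\|\sum_ik(x_i)\xi_i\|}{(\sum_ik(x_i)^2\omega_i)^{1/2}},\qquad\hat\pi_k\propto\sum_ik(x_i)^2\omega_i\,\delta_{x_i}.$$
Let $\hat m_k$ and $\hat w_k$ be the mean and width of $\hat\pi_k$. Let $\hat S:=\{x_i:x_i\in S\}$ be the observed covariates at which the model is wrong. For $\delta\in(0,1)$, put
$$\eta:=4+2\sqrt{(d+1)(d+2)\log(n^2+1)+2\log(4/\delta)}.$$

**Theorem 3** (Inner confidence set). *Assume (2).*

1. *With probability at least $1-\delta$, the following holds simultaneously for all $k\in\mathcal K_{\rm full}$ with $\hat R(k)>\eta$. With $\hat\kappa:=(\sup_{\mathcal K_{\rm full}}\hat R+\eta)/(\hat R(k)-\eta)$,*
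$$C_{\hat\kappa}(\hat\pi_k)\subseteq\operatorname{conv}\hat S,\qquad\operatorname{dist}(\hat m_k,\operatorname{conv}\hat S)\le\hat w_k\sqrt{2\log\hat\kappa},$$
$$\operatorname{dist}(\hat m_k,\hat S)\le\hat w_k\big(\sqrt d+2\sqrt{d+\log\hat\kappa}\big).$$
2. *Suppose that $x$ is bounded and $\mathbb E\bar\omega(x)<\infty$. Let $k_n$ be windows with $\hat R(k_n)/\sup_{\mathcal K_{\rm full}}\hat R\to1$ almost surely. Then, almost surely, $\hat m_{k_n}\in\operatorname{conv}\hat S$ for all large $n$.*

No data splitting is needed. Claim 2 is an exact inclusion, and it does not require the population score to have a maximizer.

## 4 TUNING A SINGLE BANDWIDTH

Jitkrittum et al. (2020) tune one bandwidth $h$ for the covariate. For $d=1$ this is covered by Theorem 1. For $d\ge2$, narrowing a window in one direction forces it to narrow in all the others, and this has a cost.

Let $D_\beta$ be the parabolic cylinder function. Let $\zeta(\beta)$ be its largest positive zero, or $0$ if there is none. Call a problem *isotropic Gaussian* if $\mathbb E[\|\xi\|^2|x]r_x(x)$ is proportional to an isotropic Gaussian density. Let $c_d$ be the supremum of $\operatorname{dist}(m_k,\operatorname{conv}S)/w_k$ over all such problems and all maximizers $k$ of $\rho$ in $\mathcal K_{\rm iso}$.

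**Theorem 4** (The cost of a scalar bandwidth).

1. *Under (2), every maximizer $k$ of $\rho$ in $\mathcal K_{\rm iso}$ satisfies*
$$\operatorname{dist}(m_k,\operatorname{conv}S)\le\zeta\big(\tfrac{d+1}2\big)\,w_k\le\sqrt{2d+4}\;w_k.$$
2. *$c_d\le\zeta(d/2)$, with equality for $d\le4$. That is,*
$$c_1=c_2=0,\qquad c_3=\zeta(3/2)\approx0.55,\qquad c_4=1.$$
3. *$c_d\ge1$ for all $d\ge4$, and $c_d\ge\sqrt d/5$ for all large $d$.*
4. *For $d=2$, there is a problem with anisotropic Gaussian covariates in which a maximizer has $m_k\notin\overline{\operatorname{conv}}\,S$.*

*Proof (sketch).* Averaging over the directions parallel to a separating hyperplane gives a solution of the one-dimensional heat equation that grows at most like $t^{-\beta/2}$ as $t\to0$. We compare it with the self-similar solution of the same order, which is monotone beyond $\zeta(\beta)$. For $d=3,4$, self-similar solutions can themselves be approximated by alternatives, which gives equality. See Sections A.3 and A.5. ∎

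With one bandwidth, the inclusion thus always holds in dimension one and depends on the design in dimension two. From dimension three on, it can fail even for isotropic Gaussian covariates. In the examples that prove the lower bounds, $\rho$ and the original power criterion have the same maximizers.

## 5 EXAMPLES

Section 3 changes the reported point, tunes the bandwidth, and changes the normalization. We now show that none of these steps can be omitted. We take $p(y|x)=\mathcal N(0,1)$, a fixed Gaussian kernel $l$, and $r_x=\mathcal N(0,\tau^2I)$. The alternatives are skewed versions of the model in the style of Azzalini (1985):
$$r(y|x)=p(y|x)\Big(1+\varepsilon\sum_j\frac{F_j(x)}{\sqrt{r_x(x)}}\,\psi_j(y)\Big).\tag{7}$$
The sum has one or two terms. The functions $F_j$ and $\psi_j$ are smooth, nonzero and compactly supported, and each $\psi_j$ is odd. The constant $\varepsilon>0$ is small enough that the bracket is at least $1/2$.

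**Proposition 5.** *Consider the population power criterion $T_p^V/\sigma_V$ on $\mathcal K_{\rm iso}$.*

1. *(Overshoot.) Let (7) have one term, with $F_1$ a nonincreasing function of $|x-c|$. For every $h$, the unique optimal location is $v=(1+h^2/(2\tau^2))\,c$, and its barycenter is $c$.*
2. *(Fixed bandwidth.) Fix $h$ and two open balls $O_1,O_2$. There is an alternative with $S\subseteq O_1$ for which every optimal location has its barycenter in $O_2$. The same holds for $\rho$.*
3. *(Masking.) Let $d=1$, $\tau^2=2$ and $L\ge2$. There is an alternative with $S\subseteq[-4,1]$ for which the maximum over $(v,h)$ is attained, and every maximizer has $v>m_k>2$ and $h^2<8/L$.*

**1. Overshoot.** The population median heuristic sets $h^2=2\tau^2\operatorname{med}(\chi_d^2)$. The factor in claim 1 is then $1.45$, $2.39$ and $3.37$ for $d=1,2,3$, and about $d+1/3$ for large $d$. This holds however small the misfit set around $c$ is. Moving the window into the tail removes noise faster than it removes signal.

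**2. Fixed bandwidth.** A signed misfit in one ball can imitate, at a single bandwidth, a misfit in any other ball. A plot of the criterion at one bandwidth therefore carries no guarantee about where $S$ is.

**3. Masking.** The direction $u_k$ in (1) moves with the window. The original criterion can reward a distant location because a noisy component of the witness cancels there. The denominator of (3) does not depend on this direction.

## 6 CONCLUSION

An optimized test location need not be near the misfit. The barycenter of a fully tuned window lies in the convex hull of the misfit set and within $3\sqrt d$ widths of the set itself, and both statements have finite-sample versions.

Several questions remain. Our guarantees concern global maximizers and near-maximizers, which gradient ascent need not find. The threshold $\eta$ is conservative, and we have not studied the procedure numerically. For $d\ge5$, we have determined $c_d$ only up to a constant factor.

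## References

- A. Azzalini. A class of distributions which includes the normal ones. *Scand. J. Statist.*, 12, 1985.
- L. Breiman. First exit times from a square root boundary. *Fifth Berkeley Symposium*, 1967.
- M. Á. Carreira-Perpiñán and C. K. I. Williams. On the number of modes of a Gaussian mixture. *Scale-Space*, 2003.
- I. Cascos and M. Ochoa. Expectile depth: theory and computation for bivariate datasets. *J. Multivariate Anal.*, 184, 2021.
- I. Chavel and L. Karp. Movement of hot spots in Riemannian manifolds. *J. Analyse Math.*, 55, 1990.
- K. Chwialkowski, A. Ramdas, D. Sejdinovic, and A. Gretton. Fast two-sample testing with analytic representations of probability measures. *NeurIPS*, 2015.
- A. Daouia and D. Paindaveine. From halfspace M-depth to multiple-output expectile regression. arXiv:1905.12718, 2019.
- DLMF. *NIST Digital Library of Mathematical Functions*, Chapter 12.
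- L. Dümbgen and V. Spokoiny. Multiscale testing of qualitative hypotheses. *Ann. Statist.*, 29, 2001.
- E. K. Ebrahim, A. El-Kotory, and O. A. Hussein. One goodness-of-fit test is not enough: error-controlled localization of misfit in logistic risk models. arXiv:2610.15649, 2026.
- H. Föllmer. An entropy approach to the time reversal of diffusion processes. *Stochastic Differential Systems*, 1985.
- K. Fukunaga and L. Hostetler. The estimation of the gradient of a density function, with applications in pattern recognition. *IEEE Trans. Inform. Theory*, 21, 1975.
- W. Jitkrittum, Z. Szabó, K. Chwialkowski, and A. Gretton. Interpretable distribution features with maximum testing power. *NeurIPS*, 2016.
- W. Jitkrittum, W. Xu, Z. Szabó, K. Fukumizu, and A. Gretton. A linear-time kernel goodness-of-fit test. *NeurIPS*, 2017.
- W. Jitkrittum, H. Kanagawa, and B. Schölkopf. Testing goodness of fit of conditional density models with kernels. *UAI*, 2020.
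- J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.*, 49, 2013.
- F. Matteucci and F. Kalinke. Conditional kernel Stein discrepancy. arXiv:2610.11863, 2026.
- D. Panchenko. Symmetrization approach to concentration inequalities for empirical processes. *Ann. Probab.*, 31, 2003.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 22, 1994.
- H. Zenati and A. Gretton. Semiparametric efficient test for interpretable distributional treatment effects. arXiv:2605.08034, 2026.
- D. Zhao, N. Dalmasso, R. Izbicki, and A. B. Lee. Diagnostics for conditional density models and Bayesian inference algorithms. *UAI*, 2021.
- G. Zickert and C. E. Yarman. Gaussian mixture model decomposition of multivariate signals. arXiv:1909.00367, 2019.

# Supplementary

## A PROOFS

We write $\gamma_t$ for the density of $\mathcal N(0,tI)$ in the dimension of its argument, and $P_tF:=\gamma_t*F$. We begin with two known lemmas.

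**Lemma 6** (Pinelis, 1994, Theorem 3.5, special case). *Let $e_1,\dots,e_n$ be vectors in a Hilbert space with $\sum\|e_i\|^2\le1$, and let $\epsilon_i$ be independent uniform signs. Then $\mathbb P(\|\sum\epsilon_ie_i\|\ge s)\le2e^{-s^2/2}$ for $s\ge0$.*

**Lemma 7** (DLMF, Chapter 12). *The function $D_\beta(z)$ is entire in $(\beta,z)$. It solves $D''=(z^2/4-\beta-1/2)D$, and $D_\beta(z)\sim z^\beta e^{-z^2/4}$ as $z\to+\infty$. Moreover,*
$$(e^{-z^2/4}D_{\beta-1})'=-e^{-z^2/4}D_\beta,\qquad D_\beta(0)=\frac{2^{\beta/2}\sqrt\pi}{\Gamma((1-\beta)/2)},$$
$$D_\beta(z)=\frac{e^{-z^2/4}}{\Gamma(-\beta)}\int_0^\infty s^{-\beta-1}e^{-zs-s^2/2}\,ds\quad(\beta<0).$$
*It has no positive zero if $\beta\le1$, and exactly one if $1<\beta<3$. Also $D_2(z)=(z^2-1)e^{-z^2/4}$.*

We record three consequences.

- The function $\zeta$ is continuous on $(1,3)$, since the zero is unique and simple.
- $\zeta(\beta)\le\sqrt{4\beta+2}$ for $\beta>0$. Beyond that point $D_\beta''$ has the sign of $D_\beta$, so a zero would prevent decay.
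- The function $\phi(z):=e^{-z^2/4}D_{\beta-1}(z)$ is positive and strictly decreasing on $(\zeta(\beta),\infty)$, and satisfies
$$\phi''+z\phi'+\beta\phi=0.\tag{8}$$

### A.1 PROOF OF THEOREM 2

We use only (5) and the fact that $|\nu|$ and $\pi_k$ integrate $e^{\epsilon|x|^2}$ for some $\epsilon>0$. Write $m=m_k$ and $T=w_k^2$. For $b\in\mathbb R^d$ and $0<t\le T$, define
$$f_{b,t}(x):=\frac{\gamma_t(x-b)}{\gamma_T(x-m)},\qquad U(b,t):=\int f_{b,t}\,d\nu.$$
Each $f_{b,t}$ is admissible. The function $U$ is smooth, solves $\partial_tU=\frac12\Delta U$, and has $U(m,T)=1$. The definition of the width, with $\theta=2(b-m)/T$, gives
$$\int f_{b,T}^2\,d\pi_k\le1.\tag{9}$$
We also have
$$f_{b,t}(x)=(T/t)^{d/2}e^{-\frac12|x-b|^2(1/t-1/T)}f_{b,T}(x).\tag{10}$$
Together, (5), (9) and (10) yield $U(b,t)\le\kappa(T/t)^{d/2}$.

We now use the relation between entropy and drift of Föllmer (1985); see also Lehec (2013). Let $B$ be a Brownian motion from $m$. Let $M_s$ be $U(B_s,T-s)$, stopped when it first reaches zero. Then $M$ is a local martingale with $M_0=1$ and
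$$0\le M_s\le\kappa\big(T/(T-s)\big)^{d/2}.$$
Fix $s_0<T$. On $[0,s_0]$ the martingale $M$ is bounded, so $d\mathbb Q:=M_{s_0}\,d\mathbb P$ is a probability measure. Under $\mathbb Q$, $M$ stays positive on $[0,s_0]$.

Put $c_s:=\nabla\log U(B_s,T-s)$. By Girsanov's theorem, $\tilde B_s:=B_s-m-\int_0^sc$ is a $\mathbb Q$-Brownian motion. By Itô's formula,
$$\log M_s=\int_0^sc^\top d\tilde B+\frac12\int_0^s|c|^2.$$
Stop when $\int|c|^2$ reaches $N$, take expectations, and let $N\to\infty$. This gives
$$\mathbb E_{\mathbb Q}\int_0^s|c|^2\le2\log\kappa+d\log\frac T{T-s}\qquad(s\le s_0).$$
By Cauchy–Schwarz, and then Fubini with $\sqrt{T-s}=\int_0^{T-s}\frac{dt}{2\sqrt t}$,
$$\mathbb E_{\mathbb Q}\Big|\int_0^{s_0}c\Big|^2\le2\sqrt T\;\mathbb E_{\mathbb Q}\int_0^{s_0}\sqrt{T-s}\,|c_s|^2ds\le2\sqrt T\int_0^T\frac{2\log\kappa+d\log(T/t)}{2\sqrt t}\,dt.$$
The right side equals $4T(d+\log\kappa)$. Therefore
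$$\big(\mathbb E_{\mathbb Q}|B_{s_0}-m|^2\big)^{1/2}\le\sqrt{dT}+2\sqrt{T(d+\log\kappa)}.\tag{11}$$

Let $0<R<\operatorname{dist}(m,S)$. Since $\nu$ is concentrated on $S$, (10) shows that
$$\mathbb Q(|B_{s_0}-m|\le R)\le\sup_{|b-m|\le R}|U(b,T-s_0)|\to0\quad\text{as }s_0\to T.$$
So $R$ is at most the right side of (11). ∎

### A.2 PROOF OF THEOREM 3

**Claim 1.** Condition on the covariates. Let $I=\{i:x_i\notin S\}$, $k_i=k(x_i)$ and $\Omega(k)=\sum_Ik_i^2\omega_i$. We first show that, with probability at least $1-\delta$,
$$\Big\|\sum_Ik_i\xi_i\Big\|\le\eta\sqrt{\Omega(k)}\quad\text{for all }k\in\mathcal K_{\rm full}.\tag{12}$$
The argument is a standard symmetrization (cf. Panchenko, 2003).

For $i\in I$, the $\xi_i$ are independent and centered, with $\mathbb E\|\xi_i\|^2\le\bar\omega(x_i)$. Let $\xi_i'$ be independent copies, and put $\Delta_i=\xi_i-\xi_i'$. Suppose that some $k$ violates (12). Given the $\xi_i$, both $\|\sum_Ik_i\xi_i'\|^2$ and $\sum_Ik_i^2\|\Delta_i\|^2$ have mean at most $\Omega(k)$. By Markov's inequality, both are at most $4\Omega(k)$ with probability at least $1/2$. In that case
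$$\Big\|\sum_Ik_i\Delta_i\Big\|>\frac{\eta-2}2\Big(\sum_Ik_i^2\|\Delta_i\|^2\Big)^{1/2}.\tag{13}$$
It suffices to show that (13) holds for some $k$ with probability at most $\delta/2$.

By symmetry we may replace $\Delta_i$ by $\epsilon_i\Delta_i$. Condition on the $\Delta_i$ and discard those that vanish. Put
$$\alpha_i=\frac{k_i\|\Delta_i\|}{(\sum_Ik_j^2\|\Delta_j\|^2)^{1/2}}\in(0,1].$$
Then $\log\alpha_i-\log\|\Delta_i\|$ is the value at $x_i$ of a quadratic polynomial, which has $d_2=(d+1)(d+2)/2$ coefficients. The at most $n^2$ inequalities $\alpha_i>j/n$, $1\le j\le n$, are affine in these coefficients. By Sauer's lemma they realize at most $(n^2+1)^{d_2}$ patterns.

Choose one window for each realized pattern. Two windows with the same pattern have $|\alpha_i-\alpha_i'|\le1/n$, so their sums $\sum\epsilon_i\alpha_i\Delta_i/\|\Delta_i\|$ differ by at most $1$ in norm. By Lemma 6 and a union bound, the probability of (13) is at most
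$$2(n^2+1)^{d_2}e^{-(\eta-4)^2/8}=\delta/2.$$
This proves (12).

Let $\hat G(k)=\sum_{i\notin I}k_i\xi_i$. On the event (12), the ratio $\|\hat G(k)\|/(\sum_{i=1}^nk_i^2\omega_i)^{1/2}$ is within $\eta$ of $\hat R(k)$ for every $k$. If $\hat R(k)>\eta$, the measure
$$\nu=\|\hat G(k)\|^{-2}\sum_{i\notin I}k_i\langle\xi_i,\hat G(k)\rangle\,\delta_{x_i}$$
therefore satisfies (5) with $\hat S$, $\hat\pi_k$ and $\hat\kappa$. The proofs of Theorem 1 (claims 1 and 3) and Theorem 2 now apply unchanged.

**Claim 2.** Take $\delta=n^{-2}$. By Borel–Cantelli, almost surely claim 1 holds for all large $n$. The strong law, applied to one window with $G(k)\ne0$, gives a constant $c>0$ with $\hat R(k_n)\ge c\sqrt n$ for large $n$. Hence $\hat\kappa\to1$. If $q_i$ denote the masses of $\hat\pi_{k_n}$, the triangle inequality gives $c\sqrt n\le\sum_i\sqrt{q_i}$.

Since $x$ is bounded and has a density, there is $\epsilon>0$ such that every slab $\{|a|\le\epsilon\}$ with $|\nabla a|=1$ has probability at most $c^2/5$. Slabs form a VC class, so eventually each contains at most $c^2n/4$ sample points. Cauchy–Schwarz, inside and outside the slab, gives
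$$c\sqrt n\le c\sqrt n/2+\sqrt{n\,\hat\pi_{k_n}(|a|>\epsilon)}.$$
Thus $\int|a|\,d\hat\pi_{k_n}\ge c':=\epsilon c^2/4$ for all such $a$.

Suppose $a(\hat m_{k_n})\le0$. Under $\hat\pi_{k_n}$, the function $\sqrt2a-|a|$ has mean at most $-c'$. Its range has length at most $L:=(1+\sqrt2)\operatorname{diam}(\operatorname{supp}r_x)$. By Hoeffding's lemma, the integral in (4) is at most $e^{-2c'^2/L^2}$ for a suitable $\theta$, and this is less than $\hat\kappa^{-2}$ for large $n$. So every half-space in the definition of the core contains $\hat m_{k_n}$, and claim 1 finishes the proof. ∎

### A.3 PROOF OF THEOREM 4: UPPER BOUNDS

We keep the notation of Section A.1, with $\kappa=1$. Let $\beta=(d+1)/2$ in general, and $\beta=d/2$ for an isotropic Gaussian problem. Suppose that $\operatorname{dist}(m,\operatorname{conv}S)>\zeta(\beta)\sqrt T$. Then we can choose $z_0>\zeta(\beta)$, $\epsilon>0$ and Euclidean coordinates $x=(x_1,x')$ such that
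$$S\subseteq\{x_1\le-\epsilon\},\qquad m_1>z_0\sqrt T.$$
For $b\in\mathbb R$, define
$$U_1(b,t):=\int\frac{\gamma_t(x_1-b)}{\gamma_T(x_1-m_1)}\,d\nu=\int U((b,b'),t)\,\gamma_{T-t}(b'-m')\,db',$$
where $\gamma_0$ is a point mass. This function solves the one-dimensional heat equation, and $U_1(m_1,T)=1$. We claim that
$$U_1(b,t)\le(T/t)^{\beta/2}.\tag{14}$$

We have
$$f_{(b,b'),t}(x)^2=(T/t)^{d/2}\,\frac{\gamma_{t/2}(x_1-b)\,\gamma_{t/2}(x'-b')}{\gamma_{T/2}(x-m)}.$$
In the isotropic Gaussian case $\pi_k$ has density $\gamma_{T/2}(x-m)$, so (14) follows from (5). In general, we use $\gamma_{t/2}*\gamma_{T-t}=\gamma_{T/2}*\gamma_{(T-t)/2}$ in $x'$, and $\gamma_{t/2}\le(T/t)^{1/2}\gamma_{T/2}$ in $x_1$. These give
$$\int f_{(b,b'),t}^2\,\gamma_{T-t}(b'-m')\,db'\le(T/t)^{(d+1)/2}\int f_{(b,b'),T}^2\,\gamma_{(T-t)/2}(b'-m')\,db'.$$
Now (14) follows from (5), Jensen's inequality and (9).

We compare $U_1$ with a self-similar solution along a square-root boundary, as in Breiman (1967). By (8),
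$$W(b,t):=(T/t)^{\beta/2}\phi(b/\sqrt t)/\phi(z_0)$$
is a positive solution of the heat equation on $\{b\ge z_0\sqrt t,\ 0<t\le T\}$. By (14), $U_1\le W$ on the curve $b=z_0\sqrt t$. For $b\ge0$, the one-dimensional form of (10) and the position of $S$ give
$$|U_1(b,t)|\le Ct^{-1/2}e^{-\epsilon^2/(2t)-b^2/(2T)}.$$
So $U_1\to0$ uniformly as $t\to0$ and as $b\to\infty$. The maximum principle yields $U_1\le W$ on the whole region. In particular,
$$1=U_1(m_1,T)\le\phi(m_1/\sqrt T)/\phi(z_0)<1,$$
a contradiction. ∎

### A.4 PROOF OF PROPOSITION 5

**The criterion for the family (7).** Here $\xi$ depends only on $y$. For an odd $\psi\in C_c^\infty$, integration by parts gives
$$u_\psi:=\int\xi\,\psi\gamma_1\,dy=-\int l(y,\cdot)\psi'(y)\gamma_1(y)\,dy.$$
The function $u_\psi$ is even, and $\psi\mapsto u_\psi$ is injective because Gaussian convolution is. We have $g=\varepsilon\sum_jF_jr_x^{-1/2}u_{\psi_j}$.

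For even $u\in\mathcal F_l$, the function $\langle\xi,u\rangle=u'(y)-yu(y)$ is odd. So $\langle\xi,u\rangle^2$ is even, and so is $\|\xi\|^2=y^2+\sigma_y^{-2}$. Since the $\psi_j$ are odd, neither $\mathbb E[\|\xi\|^2|x]$ nor $q(u):=\mathbb E[\langle\xi,u\rangle^2|x]$ depends on $x$ or on the alternative. Also $q(u)>0$ for $u\ne0$, because $u'=yu$ has no nonzero bounded solution.

With one term $F=F_1$, we have $S=\{F\ne0\}$. For any Gaussian $r_x$, both $\rho$ and $\tilde\rho$ are then constant multiples of
$$\Big|\int Fk\sqrt{r_x}\,dx\Big|\Big/\|k\sqrt{r_x}\|_{L^2}.\tag{15}$$
For $r_x=\mathcal N(0,\tau^2I)$, we have $k\sqrt{r_x}\propto\gamma_t(\cdot-m)$, where
$$\frac1t=\frac1{h^2}+\frac1{2\tau^2},\qquad v=\Big(1+\frac{h^2}{2\tau^2}\Big)m.\tag{16}$$
The problem is isotropic Gaussian, with $m_k=m$ and $w_k^2=t$. The ratio (15) is proportional to
$$\Theta_F(m,t):=t^{d/4}|P_tF(m)|,\qquad m\in\mathbb R^d,\ 0<t<2\tau^2.$$

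**Claim 1.** The function $F$ is a positive mixture of indicators of balls centered at $c$. Hence $P_tF$ has its unique maximum at $c$. Apply (16).

**Claim 2.** If a finite signed measure $\lambda$ annihilates $\{P_tF:F\in C_c^\infty(O_1)\}$, then the analytic function $P_t\lambda$ vanishes on $O_1$. It then vanishes everywhere, so $\lambda=0$. By Hahn–Banach, this space is dense in $C_0(\mathbb R^d)$. Choose $P_tF$ within $1/3$ of a bump of height one supported in $O_2$.

**Claim 3.** The space $\{u_\psi\}$ is infinite-dimensional, so it contains an orthonormal sequence $(e_j)$. Since $\sum_jq(e_j)\le\mathbb E\|\xi\|^2$, we have $q(e_j)\to0$. Diagonalize $q$ on $\operatorname{span}(e_1,e_j)$ for large $j$. This gives $\psi_1,\psi_2$ such that $u_{\psi_1},u_{\psi_2}$ are orthonormal and
$$q(A_1u_{\psi_1}+A_2u_{\psi_2})\propto A_1^2+\delta^2A_2^2,$$
with $\delta>0$ as small as we wish.

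Let $\chi\ge0$ be a smooth even bump supported in $[-1,1]$. Put
$$F_1=e^{-Lx}x\chi(x),\qquad F_2=e^{-Lx}\chi(2x+7),\qquad A_j=t^{1/4}P_tF_j(m).$$
Then $S\subseteq[-4,1]$, and $\tilde\rho$ is proportional to
$$\Psi_\delta=\frac{A_1^2+A_2^2}{\sqrt{A_1^2/\delta^2+A_2^2}}.$$
This function extends continuously to the compact set $[-\infty,\infty]\times[0,4]$, with value zero at $t=0$ and at $m=\pm\infty$. As $\delta\downarrow0$, it decreases to $\Psi_0=|A_2|\,1\{A_1=0\}$.

We use the identity $P_t[e^{-Lx}f](m)=e^{-Lm+L^2t/2}P_tf(m-Lt)$. Since $P_t[x\chi](z)$ has the sign of $z$, $A_1$ vanishes, for $t>0$ and finite $m$, exactly on the line $m=Lt$. On this line,
$$A_2=t^{1/4}e^{-L^2t/2}\int\gamma_t(x)\chi(2x+7)\,dx,\qquad2t^2\frac d{dt}\log A_2=s(t)-L^2t^2-\frac t2.$$
Here $s(t)\in[9,16]$ is a weighted mean of $x^2$ over $[-4,-3]$. The derivative is positive for $Lt\le2$ and negative for $Lt\ge4$. So $\Psi_0$ attains its maximum $\Psi^*$ only in the open set $O=\{m>2,\ 0<t<4/L\}$.

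The compact sets $\{\Psi_\delta\ge\Psi^*\}\setminus O$ decrease to the empty set, so they are empty for small $\delta$. For such $\delta$, all maximizers of $\Psi_\delta$ lie in $O$. By (16), they have $v>m$ and $h^2\le2t<8/L$. ∎

### A.5 PROOF OF THEOREM 4: LOWER BOUNDS

We use one-term alternatives (7), and consider $\Theta_F$ on all of $\mathbb R^d\times(0,\infty)$.

**Lemma 8.** *Let $d\ge3$ and $z_0\ge0$. Let $\Lambda$ be the sum of a compactly supported distribution and a function in $C_0(\mathbb R)$, both supported in $(-\infty,0]$. Assume that $t^{d/4}\|P_t\Lambda\|_\infty\to0$ as $t\to0$, and put $F_0=\Lambda(x_1)\gamma_1(x')$. If*
$$\sup_{m_1\le z_0\sqrt t}\Theta_{F_0}<\sup\Theta_{F_0},\tag{17}$$
*then $c_d\ge z_0$.*

*Proof.* Put $[\Lambda]=\sup_tt^{d/4}\min(1,t^{-(d-1)/2})\|P_t\Lambda\|_\infty$. The weight is bounded and $\|P_t\Lambda\|_\infty$ is nonincreasing in $t$, so $[\Lambda]<\infty$. For a function $f$ on $\mathbb R^{d-1}$,
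$$\sup\Theta_{\Lambda\otimes f}\le[\Lambda]\,(\|f\|_1+\|f\|_\infty).$$
Each of the following operations therefore changes $\Theta_{F_0}$ by an arbitrarily small amount, uniformly.

First, cut off $\Lambda$ smoothly near $-\infty$. This subtracts a function of small supremum norm. Second, convolve it with a mollifier supported in $[-\epsilon,0]$. This changes $P_t\Lambda$ by at most $2\|P_t\Lambda\|_\infty$ for $t\le t_0$, and by at most $\epsilon\|(P_{t_0}\Lambda)'\|_\infty$ for $t\ge t_0$. We choose $t_0$ and then $\epsilon$ small. Third, cut off $\gamma_1$ smoothly.

We obtain $F\in C_c^\infty$, supported in $\{x_1\le0\}$, that still satisfies (17). The function $\Theta_F$ tends to zero as $t\to0$, $t\to\infty$ or $|m|\to\infty$. It thus attains its maximum, at a point with $m_1>z_0\sqrt t$. Choose $\tau$ with $2\tau^2>t$. ∎

**The exact constants.** Let $d\ge3$ and $1<\beta<\min(2,d/2)$. Let $\Lambda$ be the distributional derivative of the locally integrable function $|x|^{1-\beta}1\{x<0\}$. The integral and derivative formulas of Lemma 7 give $P_t\Lambda(b)\propto t^{-\beta/2}\phi(b/\sqrt t)$. Hence
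$$\Theta_{F_0}\propto t^{d/4-\beta/2}\,\gamma_{1+t}(m')\,|\phi(m_1/\sqrt t)|.$$
Write $\zeta=\zeta(\beta)$. To apply Lemma 8, we show that $\sup_{z\le z_0}|\phi(z)|<\phi(\zeta)$ for $0\le z_0<\zeta$.

By Lemma 7, $\phi(0)>0$, $\phi'>0$ on $[0,\zeta)$, and $\phi'(\zeta)=0$. Put $e(z)=\phi'(-z)-\phi'(z)$. By (8), both $\phi'$ and $e$ solve $f''+zf'+(\beta+1)f=0$. We have $e(0)=0$ and $e'(0)=2\beta\phi(0)>0$. By Sturm's separation theorem, $e$ has no zero in $(0,\zeta]$. So $\phi'(-z)>\phi'(z)\ge0$ there, and $\phi$ is strictly increasing on $[-\zeta,\zeta]$.

The energy $\mathcal E=\phi'^2+\beta\phi^2$ satisfies $\mathcal E'=-2z\phi'^2$. Therefore
$$\mathcal E(\zeta)-\mathcal E(-\zeta)=\int_0^\zeta2z\big(\phi'(-z)^2-\phi'(z)^2\big)\,dz>0.$$
For $z\le-\zeta$, it follows that $\beta\phi(z)^2\le\mathcal E(z)\le\mathcal E(-\zeta)<\beta\phi(\zeta)^2$. Together with monotonicity on $[-\zeta,\zeta]$, this proves the required inequality.

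Thus $c_d\ge\zeta(\beta)$. Letting $\beta\uparrow\min(2,d/2)$ gives $c_3\ge\zeta(3/2)$, and $c_d\ge\zeta(2)=1$ for $d\ge4$.

**Large dimension.** Put $N=\lceil d/2\rceil-2$, $b_0=\sqrt{N/12}$ and $\Lambda=\sum_{j<N}(-b_0)^j\delta_0^{(j)}/j!$. Then $\|P_t\Lambda\|_\infty=O(t^{-N/2})$ as $t\to0$, so the growth condition of Lemma 8 holds.

Fourier inversion gives $\|\gamma_t^{(N)}\|_\infty\le(2\pi t)^{-1/2}t^{-N/2}\sqrt{N!}$. By Taylor's theorem and $N!\ge(N/e)^N$,
$$|P_t\Lambda(b)-\gamma_t(b-b_0)|\le(2\pi t)^{-1/2}\big(e/(12t)\big)^{N/2}.$$
Let $H(t)=t^{(d-2)/4}(1+t)^{-(d-1)/2}$. We have $H(t)t^{-N/2}\le1$ and $H(1)\ge2^{-N-3/2}$. Hence, uniformly in $(m_1,t)$,
$$\frac{(2\pi)^{d/2}}{H(1)}\max_{m'}\Theta_{F_0}=\Big(\frac{4t}{(1+t)^2}\Big)^{\frac{d-2}4}\Big(\frac2{1+t}\Big)^{\frac12}e^{-(m_1-b_0)^2/(2t)}+O\big((e/3)^{N/2}\big).$$
At $(m_1,t)=(b_0,1)$, this tends to $1$ as $d\to\infty$. On $\{m_1\le\sqrt{dt}/5\}$ it tends to $0$ uniformly. Indeed, for $t>1.02$ the first factor does so. For $t\le1.02$ the exponential does, because $b_0\sim\sqrt{d/24}$ and $\sqrt{1.02}/5<1/\sqrt{24}$. So (17) holds with $z_0=\sqrt d/5$ for large $d$.

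**Anisotropic covariates in the plane.** Let $r_x=\mathcal N(0,\operatorname{diag}(1,L^4))$ and $F=f(x_1)\chi(x_2/L)$, with $\chi$ as in Section A.4. Here $f$ is the derivative of a narrow mollifier supported in $[-1/2,1/2]$. For $t\in[1,2]$, $P_tf$ is uniformly close to $\gamma_t'$, whose modulus is largest at $\pm\sqrt t$. So all maximizers of $|P_tf|$ lie outside $[-1/2,1/2]$.

The barycenter $(m_1,m_2)$ ranges over $\mathbb R^2$, and (15) is proportional to
$$t_1^{1/4}|P_{t_1}f(m_1)|\cdot t_2^{1/4}\big|P_{t_2}[\chi(\cdot/L)](m_2)\big|,\qquad\frac1{t_1}=\frac1{h^2}+\frac12,\quad\frac1{t_2}=\frac1{h^2}+\frac1{2L^4}.$$
This is bounded uniformly in $L$ when $h^2\le2$ or $h\ge L^2$. At $h=L$, its maximum over $m$ is of order $\sqrt L$. For large $L$, the global maximum is therefore attained, and it has $h^2>2$. Then $t_1\in(1,2)$, so $|m_1|>1/2$, while $S\subseteq\{|x_1|\le1/2\}$. ∎
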